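# Limits Imposed by Communication Delay on Distributed Non-Convex and Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous solver ASAPP for distributed pose graph optimization (PGO) reduces the squared gradient norm at rate $1/T$, where $T$ is the elapsed time measured in communication delays. We determine, up to logarithmic factors, how far this rate can be improved when robots have unlimited computation and message size, know the network, and share random bits. Let $n$ bound the number of robots, $L$ the smoothness of their coupling, and $F$ the initial optimality gap. For general smooth pairwise costs and $n$ at least a constant multiple of $T$, every algorithm has worst-case expected squared gradient norm $\Omega(LF\min\{1/T,\log(n/T)/T^2\})$, even on networks of degree eight. Hence $1/T$ is the best rate for such costs that is independent of the size of the team. Conversely, we construct an algorithm with rate $O(LF\log^2 n/T^2)$, without convexity or higher-order smoothness. It applies to PGO and its rank-restricted relaxations, for which we prove a lower bound $\Omega(LF/T^2)$ when $n\ge 3T+3$. The algorithm searches non-convex subproblems globally and is not computationally efficient.

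## I. Introduction

In multi-robot mapping, a team estimates its trajectories by minimizing a sum of private costs and costs shared between neighbors. Robots can often compute much faster than they can exchange messages. Tian, Koppel, Bedi and How [1] exploit this in ASAPP, where each robot keeps taking gradient steps with whatever neighbor values it last received.

Their guarantee is as follows. Suppose that there are $n$ robots with at most $\Delta$ neighbors each, and that no value is more than $B$ updates old. After $K$ updates in total, the expected squared gradient norm at a random iterate is at most

$$
n\Big(1+\sqrt{1+8\alpha^2B^2\Delta/n}\Big)\frac{LF}{K},
\tag{1}
$$

where $\alpha$ depends on the retraction. When $B\ge n$, this is of order $\sqrt{n\Delta}\,LF/T$, with $T=K/B$ the number of delays that have elapsed. The authors observe slow final convergence and suggest acceleration as a remedy.

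We ask what any remedy could achieve. A robot knows its costs explicitly, so it could solve subproblems exactly, forward its measurements, or guess values that have not yet arrived. Lower bounds based on gradient oracles do not constrain such strategies. We therefore keep only the restriction that delay itself imposes: information crosses one edge per delay.

**Contributions.** In this model, made precise in Definition 1, we prove three results.

- For general smooth pairwise costs and $n\ge C_0T$, with $C_0$ an absolute constant, no algorithm beats $LF\min\{1/T,\log(n/T)/T^2\}$ by more than a constant factor (Theorem 1). On large networks of bounded degree, the rate $1/T$ is thus optimal among all algorithms.
- For the PGO cost itself, at every relaxation rank and for $n\ge3T+3$, no algorithm beats $LF/T^2$ by more than a constant factor (Theorem 2).
- With unlimited computation and message size, the rate $LF\log^2 n/T^2$ is attainable for both classes of costs, on every network (Theorem 3).

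In particular, $O(1+\sqrt{LF}\,\epsilon^{-1}\log n)$ delays suffice to reach expected gradient norm $\epsilon$. Up to the logarithm, this is the complexity of accelerated methods on convex quadratics.

### Preliminaries

Each $\mathcal M_i$ below is a closed embedded submanifold of a Euclidean space $\mathcal E_i$, and $\mathcal M=\prod_i\mathcal M_i$. The Riemannian gradient $\operatorname{grad}f$ is the tangential part of the Euclidean gradient $\nabla f$. We identify $\mathbb R^2$ with $\mathbb C$ and write $s_+=\max\{s,0\}$. Graph distance is denoted by $\operatorname{dist}$, and $j\sim i$ means that $j$ is a neighbor of $i$.

## II. Related Work

### A. Distributed and Asynchronous PGO

Block-coordinate descent [3] and majorization minimization [4] have $1/K$ guarantees for the squared gradient norm, together with variants that are faster in experiments. CORD [5] achieves acceleration under delay empirically, and its analysis establishes energy dissipation in the synchronous case. Overlapping subproblems are used for PGO in [6], and clusters are used for general graph-structured programs in [7]. Ubl and Hale [8] enlarge the admissible asynchronous stepsizes.

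Centralized acceleration needs $\tilde O(\epsilon^{-7/4})$ or $\tilde O(\epsilon^{-5/3})$ gradients if the second or third derivatives, respectively, are Lipschitz [9]. We know of no earlier $\tilde O(\epsilon^{-1})$ bound on communication rounds for non-convex pairwise costs on arbitrary networks.

### B. Lower Bounds and Locality

Carmon et al. [10] prove that $\Omega(\epsilon^{-2})$ gradient queries are necessary. Sun and Hong [11] prove distributed bounds of this order for a restricted class of first-order consensus methods. Neither result covers robots that may exchange their cost functions.

Our hard instance adapts the monotone chain of [10] and hides it in a graph of large girth. Indistinguishability on such graphs is a classical tool in distributed computing [14], [15]. Subdivided expanders are used in [12], [13] to gain logarithmic factors against first-order methods for convex consensus.

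The closest precursor of our algorithm is that of Balliu et al. [16], who find locally optimal labelings from a finite alphabet in polylogarithmically many rounds on graphs of bounded degree. Like them, we use the random clustering of Miller, Peng and Xu [17], improve whole clusters in advance, and demand more of an improvement in later phases. Their bound grows quadratically with the ratio of the largest to the smallest local improvement, so it does not give an accelerated rate for continuous variables. For that we prove Lemma 3, a nonlinear analogue of the IMS localization formula for Schrödinger operators [18].

## III. Problem Formulation

We use the formulations of [1], [2].

**Problem 1 (PGO and its rank-$r$ relaxation).** Given measurements $(\tilde R_{uv},\tilde t_{uv})\in\mathrm{SE}(d)$, $d\in\{2,3\}$, minimize

$$
\sum_{(u,v)} w_R\|Y_v-Y_u\tilde R_{uv}\|^2+w_t\|p_v-p_u-Y_u\tilde t_{uv}\|^2
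$$

over $(Y_u,p_u)\in \mathrm{SO}(d)\times\mathbb R^d$. In the rank-$r$ relaxation, $p_u\in\mathbb R^r$ and $Y_u\in\mathbb R^{r\times d}$ has orthonormal columns.

Grouping the poses by owner gives a special case of the next problem.

**Problem 2 (Robot-level problem).** On a connected graph $G$ with at least two and at most $n$ robots, minimize

$$
f(x)=\sum_{\{i,j\}\in E(G)}f_{ij}(x_i,x_j)+\sum_i h_i(x_i),\qquad x_i\in\mathcal M_i .
$$

All terms are continuously differentiable on the ambient spaces, and we write $f_{ji}(v,u)=f_{ij}(u,v)$. The initial point satisfies $f(x^0)-\inf_{\mathcal M}f\le F$.

**Assumption 1 (Smooth coupling).** There are seminorms $\|\cdot\|_{ij}$ on $\mathcal E_i$, for $j\sim i$, such that $\sum_{j\sim i}\|u\|_{ij}^2\le L\|u\|^2$ and

$$
|f_{ij}(u,v)-f_{ij}(u',v)-f_{ij}(u,v')+f_{ij}(u',v')|\le\|u-u'\|_{ij}\,\|v-v'\|_{ji}
\tag{2}
$$

for all $u,u'\in\mathcal E_i$ and $v,v'\in\mathcal E_j$.

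The assumption holds if each $\nabla f_{ij}$ is $L_{ij}$-Lipschitz and $\sum_{j\sim i}L_{ij}\le L$. It also holds for Problem 1, with $L$ the Lipschitz constant of $\nabla f$. Indeed, there $f_{ij}=\frac12\|A_{ij}x_i+A_{ji}x_j\|^2$ for linear maps $A_{ij}$, and we take $\|u\|_{ij}=\|A_{ij}u\|$. Then $\sum_j\|A_{ij}u\|^2\le2f(0,\dots,u,\dots,0)\le L\|u\|^2$.

**Definition 1 ($T$-hop algorithm).** The *data* of robot $i$ are $x_i^0$ and the functions $h_i$ and $f_{ij}$, $j\sim i$. All robots know $G$, the manifolds, $L$, $F$ and $T$, and they share a random seed. An algorithm is *$T$-hop* if the output of each robot is a function of the seed and of the data within distance $T$ of that robot.

This is the LOCAL model [14] with a known graph and shared randomness. It describes delay in both directions.

- If every message takes one time unit, then the state of any distributed algorithm at time $T$ is a $T$-hop output. Random clocks, such as those of ASAPP, are part of the seed.
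- If every message takes at most one time unit, then any $T$-hop algorithm can be executed by time $T$ without synchronization. Robots forward all data on receipt and evaluate their outputs locally.

## IV. Lower Bounds

### A. Hard Instance

We build a sequence of layers. A small gradient forces each layer to align with a hidden direction, which is revealed only in the first layer. Any other layer could determine the direction by inspecting one of its odd cycles, but all of its cycles are long.

**Coupling.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,\infty)$. For $z,w\in\mathbb C$, let

$$
\phi(z,w)=-\psi(|z|)\operatorname{Re}\left(\frac{z^3}{|z|^3}+\frac{z^2}{|z|^2}\,\frac{w}{\sqrt{1+|w|^2}}\right).
$$

This function is smooth, $|\phi|\le2$, and $\nabla\phi$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. With $\zeta=e^{2\pi\mathrm i/3}$,

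$$
\phi(\zeta z,\zeta w)=\phi(\bar z,\bar w)=\phi(z,w).
$$

The second symmetry makes the gradient real at real points $(a,b)$. Its two components there are

$$
\partial_1\phi=-\psi'(|a|)\Big(1+\frac{b\operatorname{sgn}a}{\sqrt{1+b^2}}\Big)\le0,
\qquad
\partial_2\phi=-\frac{\psi(|a|)}{(1+b^2)^{3/2}}\le0 .
\tag{3}
$$

We use cube roots of unity because a nonconstant cost invariant under a change of sign could not have this monotonicity.

**Expander.** Fix integers $R,\ell\ge1$. We use the following theorem of Lubotzky, Phillips and Sarnak [19]. For every prime $\nu\equiv1\pmod{20}$ there is a 6-regular graph with $\nu(\nu^2-1)/2$ vertices and girth at least $2\log_5\nu$, whose adjacency eigenvalues, apart from a simple eigenvalue $6$, lie in $[-2\sqrt5,2\sqrt5]$.

Let $H$ be this graph for the least such prime $\nu>5^{R+1}$. By the prime number theorem for arithmetic progressions, $H$ has $N=O(125^R)$ vertices. Its girth exceeds $2R+2$, so each ball of radius $R$ induces a tree.

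**Network.** There are $D=R+2$ layers. For each vertex $u$ of $H$, layer $s$ contains a *spider* $(u,s)$: a center with eight legs, each a path of $\ell$ edges. Every vertex of a spider is a robot with a variable in $\mathbb C$.

Six legs correspond to the neighbors of $u$ in $H$. For each edge $uu'$ of $H$, a *cross edge* joins the corresponding tips of $(u,s)$ and $(u',s)$. The other two tips are the *ports* $\mathrm{in}(u,s)$ and $\mathrm{out}(u,s)$. For $s\ge2$, an edge joins $\mathrm{out}(u,s-1)$ to $\mathrm{in}(u,s)$.

**Cost.** With the convention $z_{\mathrm{out}(u,0)}=1$, define

$$
Q(z)=\ell\sum_{\text{leg edges }vw}|z_v-z_w|^2+\sum_{\text{cross edges }vw}|z_v-\bar z_w|^2,
$$

$$
\Phi(z)=\sum_u\sum_{s=1}^D\phi\big(z_{\mathrm{out}(u,s-1)},z_{\mathrm{in}(u,s)}\big),
\qquad
\tilde f=\frac W2Q+\Phi,
$$

where $W=34\Lambda+19$. Finally, draw an independent uniform $\omega_v\in\{1,\zeta,\zeta^2\}$ for each robot. The instance is $f(x)=\tilde f(z)$ with $z_v=\omega_vx_v$, and $x^0=0$. Robots receive their costs as functions of $x$ and are not told $\omega$.

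### B. Bounds for All Algorithms

All proofs are in the appendix. Let $\mathcal C$ be the set of the $N$ centers of the last layer. The first lemma says that a small gradient forces these centers to point along the real axis.

**Lemma 1 (Rigidity).** For every $z$, with $g=\nabla\tilde f(z)$ and $C_1=8(3+6\Lambda)^2$,

$$
\sum_{c\in\mathcal C}(\operatorname{Im}z_c)^2\le3\ell\|g\|^2,
\qquad
\sum_{c\in\mathcal C}(\operatorname{Re}z_c)^2\ge N-C_1\ell\|g\|^2 .
$$

The second lemma says that they cannot locate this axis.

**Lemma 2 (Symmetry).** Let $x$ be the output of a $T$-hop algorithm with $T\le R\ell$, and let $z_v=\omega_vx_v$. Then $\mathbb E(\operatorname{Re}z_c)^2=\mathbb E(\operatorname{Im}z_c)^2$ for each $c\in\mathcal C$.

**Theorem 1 (Lower bound for smooth pairwise costs).** There are absolute constants $c_0>0$ and $C_0>1$ with the following property. For all integers $T\ge1$ and $n\ge C_0T$, and all $L,F>0$, there is a random instance of Problem 2 such that:

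1. the graph is fixed and has maximum degree eight, and $\mathcal M_i=\mathbb R^2$;
2. the costs are smooth, Assumption 1 holds, and $\nabla f$ is $L$-Lipschitz;
3. the output $x$ of every $T$-hop algorithm satisfies

$$
\mathbb E\|\nabla f(x)\|^2\ge c_0LF\min\Big\{\frac1T,\frac{\log(n/T)}{T^2}\Big\}.
$$

These costs are not PGO costs. For PGO, a variant of the classical quadratic chain [20] gives the following bound.

**Theorem 2 (Lower bound for PGO).** Consider Problem 1, either unrelaxed or at any rank $r\ge d$. For all integers $T\ge1$ and all $L,F>0$, there are two instances on a ring of $3T+3$ robots, with $L$-Lipschitz $\nabla f$ and initial gap at most $F$, such that every $T$-hop algorithm satisfies

$$
\mathbb E\|\operatorname{grad}f(x)\|^2\ge\frac{LF}{3456\,T^2}
$$

on at least one of them.

## V. Proposed Algorithm

We now show that these bounds are nearly attained. A gradient method can be slow because one correction triggers another, in a cascade across the network. Our algorithm plans such cascades inside clusters and executes them ahead of time. It starts with large clusters and long plans, and then shrinks both.

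### A. Routes

A *route* from $x$ is an eventually constant sequence $\mathbf y=(y^0,y^1,\dots)$ in $\mathcal M$ with $y^0=x$. For a discount $q\in(0,1)$ and a penalty $a\ge0$, its value is

$$
J_{q,a}(\mathbf y)=\sum_{k\ge0}q^k\Big[f(y^k)-f(y^{k+1})-a\|y^{k+1}-y^k\|^2\Big].
$$

Let $\Gamma_{q,a}(x)$ be the supremum of this value over routes from $x$.

Let $S\ge1$ be a random integer with $\mathbb P(S>k)=q^k$. Then $J_{q,a}(\mathbf y)\le f(x)-\mathbb Ef(y^S)$. Since constant routes have value zero,

$$
0\le\Gamma_{q,a}(x)\le f(x)-\inf_{\mathcal M} f .
\tag{4}
$$

Prepending a step to a route shows that, for all $x,z\in\mathcal M$,

$$
\Gamma_{q,a}(x)\ge f(x)-f(z)-a\|z-x\|^2+q\,\Gamma_{q,a}(z).
\tag{5}
$$

### B. Cluster Moves

A *move* from $x$ has parameters $(b,q,a,\sigma)$, where $b>0$ and $\sigma>1$. It consists of three operations.

- **Partition.** Following [17], draw independent exponential variables $\delta_u$ of mean $b$, one per robot. Robot $i$ joins the cluster of the $u$ that maximizes $\delta_u-\operatorname{dist}(u,i)$. Call the partition $\Pi$. A robot with a neighbor in another cluster is a *boundary robot*.

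- **Plan.** Let $\Gamma^\Pi_{q,a}(x)$ be the supremum of $J_{q,a}$ over routes from $x$ that keep all boundary robots fixed. On these routes the costs between clusters are constant, so $J_{q,a}$ splits into one term per cluster. Each term has a finite nonnegative supremum. By a fixed rule, each cluster selects a route attaining at least $1/\sigma$ of its supremum. The combined route satisfies $J_{q,a}(\mathbf y)\ge\Gamma^\Pi_{q,a}(x)/\sigma$.

- **Update.** Draw $S$ as above and replace $x$ by $y^S$.

We also use a *proximal step* from $x$, in which all robots simultaneously compute

$$
z_i\in\operatorname*{arg\,min}_{u\in\mathcal M_i}\ f_i^x(u)+18L\|u-x_i\|^2,
\qquad
f_i^x(u)=h_i(u)+\sum_{j\sim i}f_{ij}(u,x_j).
\tag{6}
$$

A minimizer exists because $f_i^x$ is continuous and bounded below on the closed set $\mathcal M_i$.

For an integer $M\ge1$ and $0\le m\le M$, set

$$
\lambda_m=16^{m-M},\qquad \sigma_m=1+2^{-m},\qquad q_m=e^{-\lambda_m},\qquad \bar q_m=e^{-\sigma_m\lambda_m},
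$$

$$
b_m=4^M2^{-m},\qquad a_m=16L(1-2^{-m}).
$$

Note that $q_m<\bar q_{m-1}$.

> **Algorithm 1.** Start at $x^0$.
>
> 1. For $m=1,\dots,M$:
>    - draw an integer $I_m\ge0$ with $\mathbb P(I_m\ge l)=\rho_m^l$, where $\rho_m=(\bar q_{m-1}-q_m)/(1-q_m)$;
>    - perform $I_m$ moves with parameters $(b_m,q_m,a_{m-1},\sigma_m)$.
> 2. Return the result of one proximal step.

### C. Implementation Details

All draws are independent and come from the shared seed. The partitions and the integers $S$ and $I_m$ take countably many values, so no measurability issue arises.

If robot $i$ joins the cluster of $u$, then $\operatorname{dist}(u,i)\le\delta_u$. A move therefore uses at most $2\max_u\delta_u$ hops. The proximal step uses one hop.

The Plan operation is a global search, and it shares private costs within a cluster. The algorithm thus identifies what delay permits, but it lacks the cheap iterations and the privacy of ASAPP.

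## VI. Convergence Analysis

The main step is to show that clusters can reproduce most of the value of an arbitrary route of the whole team.

**Lemma 3 (Localization).** Under Assumption 1, let $t>0$ be such that $4t/b$ is an integer. Put $\bar q=qe^{-1/t}$ and $\bar a=a+16Lt/b^2$. Then, for every $x$,

$$
\mathbb E_\Pi\,\Gamma^\Pi_{q,a}(x)\ge e^{-2/b}\,\Gamma_{\bar q,\bar a}(x).
$$

To prove it, we let each robot follow the route until its own random stopping time. These times have identical distributions, so the first-order effects of stopping at different times cancel in expectation. The remainder is of order $t/b^2$. Clusters of scale $b$ can therefore imitate about $b^2$ steps, which is the source of the acceleration.

The next lemma passes from a long planning horizon to a shorter one.

**Lemma 4 (Change of horizon).** Fix the parameters of a move, and let $v(x)$ be the expected value of $J_{q,a}$ on the route that it selects at $x$. Let $q<q'<1$ and $\rho=(q'-q)/(1-q)$. If $X$ results from $I$ moves started at $x$, where $I$ is independent of the moves and $\mathbb P(I\ge l)=\rho^l$, then

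$$
(1-q)\,\mathbb Ev(X)\le(1-q')\,\Gamma_{q',a}(x).
$$

At the shortest horizon, a small route value yields a small gradient.

**Lemma 5 (Proximal step).** Under Assumption 1, the point $z$ in (6) satisfies

$$
f(x)-f(z)\ge17L\|z-x\|^2,\qquad\|\operatorname{grad}f(z)\|\le37L\|z-x\|.
$$

**Theorem 3 (Upper bound).** There is an absolute constant $C$ such that, for every integer $T\ge1$, some $T$-hop algorithm satisfies

$$
\mathbb E\|\operatorname{grad}f(x)\|^2\le C\,LF\min\Big\{\frac1T,\frac{\log^2n}{T^2}\Big\}
$$

on every instance of Problem 2 that obeys Assumption 1.

**Remark 1.** Within the model of Definition 1, the three theorems show which features of (1) are unavoidable.

*Relation with delay.* For general costs and $n\ge T\max\{C_0,e^T\}$, the optimal rate is $\Theta(LF/T)$. Any faster guarantee must therefore depend on the size of the network.

*Relation with team size.* Logarithmic dependence on the size is enough to obtain $1/T^2$. For $n\ge\max\{C_0T,T^2\}$, Theorems 1 and 3 differ by a factor $O(\log n)$. For PGO with $n\ge3T+3$, Theorems 2 and 3 differ by a factor $O(\log^2n)$. Some condition on $n$ is necessary, since every robot knows the entire problem once $T$ reaches the diameter.

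*Relation with sparsity and smoothness.* Theorem 3 has no factor $\sqrt{n\Delta}$. It involves neither a retraction constant nor a smoothness constant for the private costs.

## VII. Conclusion

We bounded the convergence rate that communication delay permits when computation and message size are unrestricted. For smooth pairwise costs, $1/T$ is the optimal rate independent of team size. If logarithmic dependence on the size is allowed, the optimal exponent is two, both for these costs and for PGO.

We leave open the logarithmic gap between Theorems 1 and 3, and whether Theorem 1 can be realized with PGO costs. It also remains to be seen whether the structure of PGO allows an efficient replacement for the Plan operation.

## Appendix

### A. Proof of Lemma 1

Let $\mu_s$ be the mean of $\operatorname{Re}z_c$ over the centers of layer $s$, and put $\mu_0=1$. Let $\hat z$ equal $\mu_s$ throughout layer $s$, and let $e=z-\hat z$. The quadratic form $Q$ is unchanged when a real constant is added to a layer. Hence $Q(e)=Q(z)$, and we write $Q$ for this number.

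*Step 1: $Q$ controls $e$.* Restrict $e$ to the centers of one layer. Let $\mathbf a$ and $\mathbf b$ be its real and imaginary parts, so that $\mathbf a$ has mean zero. With $A_H$ the adjacency matrix of $H$,

$$
\sum_{cc'\in E(H)}|e_c-\bar e_{c'}|^2=\mathbf a^\top(6I-A_H)\mathbf a+\mathbf b^\top(6I+A_H)\mathbf b\ge\sum_c|e_c|^2,
\tag{7}
$$

because $6-2\sqrt5>1$.

If $v$ lies on a leg with center $c$, Cauchy–Schwarz gives $|e_v-e_c|^2\le Q_{\rm leg}$, the contribution of that leg to $Q$. Thus each term on the left of (7) is at most three times the contribution of the two legs and the cross edge joining $c$ to $c'$. These paths are edge-disjoint, so

$$
\sum_{\text{all centers}}|e_c|^2\le3Q.
\tag{8}
$$

Next sum $|e_v|^2\le2|e_c|^2+2Q_{\rm leg}$, first over the two ports of each spider and then over its $8\ell$ leg vertices. Together with (8), this gives

$$
\sum_{\text{ports}}|e_v|^2\le14Q,\qquad \|e\|^2\le3Q+50\ell Q\le53\ell Q.
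\tag{9}
$$

*Step 2: $g$ controls the force on each layer.* Put $\hat g=\nabla\Phi(\hat z)$ and $g'=\nabla\Phi(z)-\hat g$. Both are supported on the ports. Each port occurs in at most one term of $\Phi$, so (9) gives $\|g'\|\le\Lambda\sqrt{14Q}$.

In layer $s$, the vector $\hat g$ equals $\alpha_s=\partial_2\phi(\mu_{s-1},\mu_s)$ on the in-ports. It equals $\beta_s=\partial_1\phi(\mu_s,\mu_{s+1})$ on the out-ports, with $\beta_D=0$. By (3), all these numbers are nonpositive. Therefore

$$
\|\hat g\|\le A,\qquad\text{where}\quad A=\Big(N\sum_s(\alpha_s+\beta_s)^2\Big)^{1/2}.
$$

The real parts of $\nabla Q$ sum to zero on each layer, so

$$
N(\alpha_s+\beta_s)=\sum_{v\in\text{layer }s}\operatorname{Re}(g_v-g'_v).
$$

A layer has at most $9\ell N$ robots and $2N$ ports. Cauchy–Schwarz in each layer and the triangle inequality yield

$$
A\le3\sqrt\ell\,\|g\|+\sqrt2\,\|g'\|\le3\sqrt\ell\,\|g\|+\Lambda\sqrt{28Q}.
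\tag{10}
$$

*Step 3: $g$ controls $Q$.* We have $\langle g,e\rangle=WQ+\langle\hat g+g',e\rangle$. By (9) and (10),

$$
WQ\le\sqrt{53\ell Q}\,\|g\|+\big(A+\Lambda\sqrt{14Q}\big)\sqrt{14Q}
\le19\sqrt{\ell Q}\,\|g\|+34\Lambda Q .
$$

Since $W=34\Lambda+19$, it follows that

$$
Q\le\ell\|g\|^2,\qquad A\le(3+6\Lambda)\sqrt\ell\,\|g\|.
\tag{11}
$$

As $\operatorname{Im}z=\operatorname{Im}e$, the first claim follows from (8) and (11).

*Step 4: the second claim.* If $|\mu_D|\ge1$, then $\sum_{c\in\mathcal C}(\operatorname{Re}z_c)^2\ge N\mu_D^2\ge N$. Otherwise let $s\ge1$ be the first index with $|\mu_s|<1$. Then $\psi(|\mu_{s-1}|)=1$, and (3) gives $\alpha_s\le-2^{-3/2}$. Hence $N\le8A^2\le C_1\ell\|g\|^2$, so the right side of the second claim is nonpositive. ∎

### B. Proof of Lemma 2

Let $c$ be the center of spider $(u_0,D)$. The cost terms in the data within distance $T$ of $c$ involve only robots within distance $T+1$ of $c$.

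A simple path from $c$ that changes spider $k$ times has length at least $k(\ell+1)$, and $(R+1)(\ell+1)>T+1$. These robots therefore lie in spiders $(u,s)$ with $\operatorname{dist}_H(u,u_0)\le R$ and $s\ge2$.

Put $\chi(u)=(-1)^{\operatorname{dist}_H(u,u_0)}$, and multiply $\omega_v$ by $\zeta^{\chi(u)}$ for every robot $v$ of every spider $(u,s)$. This preserves the distribution of $\omega$. It also preserves every cost term visible to $c$, as a function of $x$:

- In a leg term or a term $\phi$ between two layers, both arguments are multiplied by the same cube root of unity.
- The ball of radius $R$ about $u_0$ induces a tree, so the ends of a visible cross edge have opposite values of $\chi$. We then use $|\zeta z_v-\overline{\zeta^{-1}z_w}|=|z_v-\bar z_w|$.
- The terms $\phi(1,\cdot)$ belong to the first layer and are not visible.

For a fixed seed, $x_c$ is thus unchanged and $z_c$ is multiplied by $\zeta$. Hence $z_c$, $\zeta z_c$ and $\zeta^2z_c$ have the same distribution. Averaging over the three shows that both expectations equal $\frac12\mathbb E|z_c|^2$. ∎

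### C. Proof of Theorem 1

Take $1\le R\le T$ and $\ell=\lceil T/R\rceil\le2T/R$. Since $D\le3R$, the number of robots is at most $9\ell ND\le54NT$. This is at most $C_0^RT$ for an absolute constant $C_0>1$. We may therefore choose

$$
R=\min\Big\{T,\Big\lfloor\frac{\log(n/T)}{\log C_0}\Big\rfloor\Big\}\ge1 .
$$

Each term of $f$ has a $2W\ell$-Lipschitz gradient, and each robot occurs in at most eight terms. So $\nabla f$ is $L_0$-Lipschitz and Assumption 1 holds with constant $L_0=16W\ell$. Moreover $f(0)=-N$ and $f\ge-2ND$, so the initial gap is at most $F_0=2ND$.

The map $x\mapsto z$ is an isometry, so $\|\nabla f(x)\|=\|g\|$. We may assume that $\mathbb E\|g\|^2$ is finite. Lemmas 1 and 2 then give $N\le(C_1+3)\ell\,\mathbb E\|g\|^2$. Consequently

$$
\frac{\mathbb E\|\nabla f(x)\|^2}{L_0F_0}\ge\frac1{32W(C_1+3)\,\ell^2D}\ge\frac{R}{384W(C_1+3)\,T^2}.
$$

Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, this is the claimed bound for $(L_0,F_0)$.

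Finally, replace $f(x)$ by $\kappa_1f(x/\kappa_2)$. This multiplies $F_0$ by $\kappa_1$ and $L_0$ by $\kappa_1/\kappa_2^2$, and it multiplies squared gradient norms by the product of these factors. The displayed ratio is unchanged, and every pair $(L,F)$ can be obtained. ∎

### D. Proof of Theorem 2

Put $n=3T+3$ and $w_R=w_t=w=L/16$. Choose an integer $k\ge1$ and $\theta\in(0,1]$ with $kw\theta^2/T=F$. Each instance consists of $k$ disjoint copies of the following ring, and robot $i$ owns pose $i$ of every copy.

Index the poses by $0,\dots,n-1$, cyclically. The measurement from $i$ to $i+1$ is $(I,\tilde t_i)$. In instance $s\in\{0,1\}$, let $\tilde t_0=s\theta e_1$, where $e_1$ is the first coordinate vector, and let all other $\tilde t_i$ vanish. The cost is a nonnegative quadratic form with

$$
f\le w\big(4\|Y\|^2+8\|p\|^2+2\|Y\|^2\big)\le8w\|x\|^2,
$$

so $\nabla f$ is $L$-Lipschitz.

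Initialize every $Y_i$ at one fixed feasible matrix $\bar Y$. Set $p_0=0$ and

$$
p_i=s\theta\big(1-(i-1)/T\big)_+\bar Ye_1\qquad(1\le i<n).
$$

Each copy has initial cost $sw\theta^2/T$, so the gap is at most $F$.

Consider the output on one copy in instance $s$. Let $g_s$ be its Riemannian gradient, and let $\varrho_i=p_{i+1}-p_i-Y_i\tilde t_i$. The sum of the residuals is $-s\theta Y_0e_1$, which has norm $s\theta$. The $p_i$ component of $g_s$ is $2w(\varrho_{i-1}-\varrho_i)$, so any two residuals differ by at most $\sqrt n\|g_s\|/(2w)$. Thus

$$
\big|\,n\|\varrho_{2T+1}\|-s\theta\,\big|\le\frac{n^{3/2}\|g_s\|}{2w}.
$$

The two instances differ only in the data of robots $0,\dots,T$. These are at distance more than $T$ from robots $2T+1$ and $2T+2$. For a fixed seed, $\varrho_{2T+1}$ is therefore the same in both instances. It follows that $\|g_0\|+\|g_1\|\ge2w\theta n^{-3/2}$, and hence

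$$
\tfrac12\big(\|g_0\|^2+\|g_1\|^2\big)\ge w^2\theta^2/n^3 .
$$

Sum over the copies and take expectations. Since $n\le6T$, one of the instances has expected squared gradient norm at least $wFT/n^3\ge LF/(3456T^2)$. ∎

### E. Proof of Lemma 3

*Step 1: stopping times with identical distributions.* Call $\delta_u-\operatorname{dist}(u,i)$ the *score* of $u$ at $i$. Let $U_i$ be the difference between the two largest scores at $i$, which is positive almost surely. Along an edge every score changes by at most one. Hence $|U_i-U_j|\le2$ for $j\sim i$, and $U_i\le2$ at boundary robots.

For $s\ge0$, let $\Psi_i(s)=-\log\mathbb P(U_i>s)$. Splitting according to the largest score,

$$
\mathbb P(U_i>s)=\sum_u\mathbb P\Big(\delta_u>s+\operatorname{dist}(u,i)+\max_{u'\ne u}\big[\delta_{u'}-\operatorname{dist}(u',i)\big]\Big).
$$

For all real $y$ and all $s'\ge0$, we have $\mathbb P(\delta_u>y+s')\ge e^{-s'/b}\,\mathbb P(\delta_u>y)$. Apply this to each summand, conditionally on the other shifts. It shows that the nondecreasing function $\Psi_i$ is $(1/b)$-Lipschitz, with $\Psi_i(0)=0$. In particular $U_i$ has a continuous distribution, so $\xi_i=\Psi_i(U_i)$ is exponential with mean one.

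At boundary robots, $\xi_i\le2/b$. For $j\sim i$, the inequality $U_i\ge U_j-2$ implies $\Psi_i(s)\le\Psi_j(s+2)$. Therefore

$$
\xi_i\le\Psi_j(U_j+4)\le\xi_j+4/b .
$$

Define $\tau_i=\lceil t(\xi_i-2/b)_+\rceil$ and $\kappa=4t/b$. Then $\tau_i=0$ at boundary robots, and $|\tau_i-\tau_j|\le\kappa$ for $j\sim i$. For an integer $k\ge0$, the event $\tau_i>k$ is the event $\xi_i>2/b+k/t$. If also $\tau_j\le k$, then $\xi_i$ exceeds this threshold by at most $4/b$. Hence

$$
\mathbb P(\tau_i>k)=e^{-2/b-k/t},\qquad
\mathbb P(\tau_j\le k<\tau_i)\le\frac4b\,e^{-2/b-k/t}.
\tag{12}
$$

*Step 2: stopping a route.* Fix any route $\mathbf z$ from $x$. Write $\eta^k=z^{k+1}-z^k$, with $\eta^k=0$ for $k<0$. Define

$$
y_i^k=z_i^{\min\{k,\tau_i\}}.
$$

Then $\mathbf y$ is a route from $x$ that keeps the boundary robots fixed.

We divide the decrease along $\mathbf z$ among the robots by setting

$$
w_{ij}^k=\frac12\sum_{l\in\{k,k+1\}}\big[f_{ij}(z_i^k,z_j^l)-f_{ij}(z_i^{k+1},z_j^l)\big],
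$$

$$
w_i^k=h_i(z_i^k)-h_i(z_i^{k+1})+\sum_{j\sim i}w_{ij}^k .
$$

The decrease of $f_{ij}$ in step $k$ of $\mathbf z$ is $w_{ij}^k+w_{ji}^k$. Hence $\sum_iw_i^k=f(z^k)-f(z^{k+1})$.

Now consider the decrease of $f_{ij}$ in step $k$ of $\mathbf y$. It is $w_{ij}^k+w_{ji}^k$ if neither robot has stopped, and zero if both have. If $\tau_j\le k<\tau_i$, it equals

$$
f_{ij}(z_i^k,z_j^{\tau_j})-f_{ij}(z_i^{k+1},z_j^{\tau_j}).
$$

In this case $\tau_j\ge k+1-\kappa$. By (2), the last expression differs from $w_{ij}^k$ by at most

$$
\varepsilon_{ij}^k=\|\eta_i^k\|_{ij}\sum_{l=k+1-\kappa}^{k}\|\eta_j^l\|_{ji}.
$$

Summing over all terms of $f$ gives

$$
\begin{aligned}
&f(y^k)-f(y^{k+1})-a\|y^{k+1}-y^k\|^2\\
&\qquad\ge\sum_i\mathbf 1_{\{\tau_i>k\}}\big(w_i^k-a\|\eta_i^k\|^2\big)-\sum_i\sum_{j\sim i}\mathbf 1_{\{\tau_j\le k<\tau_i\}}\,\varepsilon_{ij}^k .
\end{aligned}
$$

*Step 3: expectation.* Only the indicators on the right are random. Multiply by $q^k$, sum over $k$, and use (12):

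$$
\mathbb EJ_{q,a}(\mathbf y)\ge e^{-2/b}\Big[J_{\bar q,a}(\mathbf z)-\frac4b\sum_k\bar q^k\sum_i\sum_{j\sim i}\varepsilon_{ij}^k\Big].
\tag{13}
$$

By Assumption 1,

$$
\sum_i\sum_{j\sim i}\|\eta_i^k\|_{ij}\|\eta_j^l\|_{ji}\le\frac L2\big(\|\eta^k\|^2+\|\eta^l\|^2\big).
$$

Also $\bar q^k\le\bar q^l$ for $l\le k$, and each index occurs at most $\kappa$ times in each of the two roles. So the triple sum in (13) is at most $\kappa L\sum_k\bar q^k\|\eta^k\|^2$.

Since $4\kappa L/b=\bar a-a$, we obtain

$$
\mathbb E\,\Gamma^\Pi_{q,a}(x)\ge\mathbb EJ_{q,a}(\mathbf y)\ge e^{-2/b}J_{\bar q,\bar a}(\mathbf z).
$$

Taking the supremum over $\mathbf z$ proves the lemma. ∎

### F. Proof of Lemma 4

Write $\Gamma=\Gamma_{q',a}$. For any route $\mathbf y$, apply (5) to step $k$, multiply by $q^k$, and sum over $k$. The series converge because the route is eventually constant. After rearranging,

$$
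\Gamma(y^0)\ge J_{q,a}(\mathbf y)+(q'-q)\sum_{k\ge0}q^k\,\Gamma(y^{k+1})
=J_{q,a}(\mathbf y)+\rho\,\mathbb E\Gamma(y^S),
$$

where we used $\mathbb P(S=k+1)=(1-q)q^k$.

Let $Z_0=x,Z_1,\dots$ be the states produced by successive moves. Applying the inequality to the selected routes gives

$$
\mathbb E\Gamma(Z_l)\ge\mathbb Ev(Z_l)+\rho\,\mathbb E\Gamma(Z_{l+1}).
$$

All terms are nonnegative, so iteration yields

$$
\Gamma(x)\ge\sum_{l\ge0}\rho^l\,\mathbb Ev(Z_l)=\frac{\mathbb Ev(X)}{1-\rho}.
$$

The claim follows from $1-\rho=(1-q')/(1-q)$. ∎

### G. Proof of Lemma 5

Let $\eta=z-x$. By (2) and the optimality of each $z_i$,

$$
f(z)-f(x)\le\sum_i\big[f_i^x(z_i)-f_i^x(x_i)\big]+\sum_{\{i,j\}\in E(G)}\|\eta_i\|_{ij}\|\eta_j\|_{ji}
\le-18L\|\eta\|^2+\frac L2\|\eta\|^2 .
$$

This proves the first claim.

The optimality condition in (6) gives $\|\operatorname{grad}f_i^x(z_i)\|\le36L\|\eta_i\|$. Taking a directional derivative in (2) shows that, for every ambient vector $u$,

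$$
\sum_i\big\langle u_i,\nabla_if(z)-\nabla f_i^x(z_i)\big\rangle\le\sum_i\sum_{j\sim i}\|u_i\|_{ij}\|\eta_j\|_{ji}\le L\|u\|\|\eta\| .
$$

Thus the two stacked Euclidean gradients differ by at most $L\|\eta\|$. Projecting onto the tangent space at $z$ proves the second claim. ∎

### H. Proof of Theorem 3

*The rate $1/T$.* Perform $T$ proximal steps and return one of the $T$ new iterates, chosen uniformly with the shared seed. By Lemma 5, the squared step lengths sum to at most $F/(17L)$. The expected squared gradient norm is therefore at most $37^2LF/(17T)$.

*Accuracy of Algorithm 1.* Let $X_m$ be the state after level $m$, with $X_0=x^0$, and define

$$
V_m=(1-\bar q_m)\,\mathbb E\,\Gamma_{\bar q_m,a_m}(X_m).
$$

By (4), $V_0\le2F/16^M$.

For $1\le m\le M$, put $t_m=16^M8^{-m}$. Then

$$
\frac{4t_m}{b_m}=4^{M-m+1}\in\mathbb N,\qquad q_me^{-1/t_m}=\bar q_m,\qquad a_{m-1}+\frac{16Lt_m}{b_m^2}=a_m .
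$$

Let $v_m$ be the function $v$ of Lemma 4 for the moves of level $m$. Lemma 3 and the Plan operation give, for every $x$,

$$
\Gamma_{\bar q_m,a_m}(x)\le\sigma_me^{2/b_m}v_m(x).
$$

Concavity of $s\mapsto1-e^{-s}$ gives $1-\bar q_m\le\sigma_m(1-q_m)$. Applying Lemma 4 conditionally on $X_{m-1}$, with $q'=\bar q_{m-1}$, we obtain

$$
V_m\le\sigma_m^2e^{2/b_m}(1-q_m)\,\mathbb Ev_m(X_m)\le\sigma_m^2e^{2/b_m}V_{m-1}.
$$

Now $\prod_{m=1}^M\sigma_m^2\le e^2$ and $\sum_{m=1}^M2/b_m\le1$, so $V_M\le2e^3F/16^M$. Since $1-\bar q_M\ge1-e^{-1}$,

$$
\mathbb E\,\Gamma_{\bar q_M,a_M}(X_M)\le64F/16^M.
$$

Let $z$ be the output. As $a_M\le16L$, inequalities (4) and (5) and Lemma 5 give $\Gamma_{\bar q_M,a_M}(X_M)\ge L\|z-X_M\|^2$. The second part of Lemma 5 then yields

$$
\mathbb E\|\operatorname{grad}f(z)\|^2\le\frac{64\cdot37^2\,LF}{16^M}.
\tag{14}
$$

*Number of hops.* Let $T'$ be one plus the sum of $2\max_u\delta_u$ over all moves. This variable bounds the number of hops, and it does not depend on the data.

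By concavity again, $\mathbb EI_m\le(1-q_m)/(1-\bar q_{m-1})\le16$. The maximum of at most $n$ independent exponential variables of mean $b_m$ has expectation at most $b_m(1+\log n)$. Since $\sum_{m=1}^Mb_m\le4^M$,

$$
\mathbb ET'\le33\cdot4^M(1+\log n).
$$

Choose the largest $M\ge1$ with $66\cdot4^M(1+\log n)\le T$. If there is none, then $T=O(\log n)$, and the rate $1/T$ already proves the theorem.

Otherwise Markov's inequality gives $\mathbb P(T'\le T)\ge\frac12$. Draw the shared seed conditionally on this event. The result is a $T$-hop algorithm, and the bound (14) at most doubles. By maximality, $4^M>T/(264(1+\log n))$, so this bound is $O(LF\log^2n/T^2)$. Using whichever of the two algorithms has the smaller bound completes the proof. ∎
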